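# Twin support vector machines without regularization can learn the opposite of the Bayes rule

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier is consistent if its risk approaches the Bayes risk as the sample grows. The original twin support vector machine (TWSVM) has no regularization term, so it falls outside the consistency theory proposed for its regularized variants. With a Gaussian kernel it fits every training label, and we ask what it converges to. For every distribution with a bounded input density on an interval, we prove that its two functions have deterministic exponential growth rates, given by two explicit logarithmic potentials. In the limit, the classifier compares these potentials. It is strongly consistent for symmetric threshold problems, although it fits the noise. When the inputs are uniform and the labels are independent of them, it converges to the exact opposite of the Bayes rule. Every risk between these extremes occurs as a limit. The limit can be arbitrarily close to one even for noiseless, separated classes. In every dimension, an arbitrarily small contamination with a density makes the minimum-norm machine predict a prescribed label almost everywhere.

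**Keywords** Binary classification · Twin support vector machine · Bayes risk · Interpolation · Logarithmic potential

## 1 Introduction

Consistency says that a learning algorithm eventually predicts as well as the distribution allows. For kernel classifiers it is usually obtained from a regularization term that vanishes slowly. Steinwart [17] proved the universal consistency of support vector machines (SVMs) in this way.

Without regularization a kernel method fits all its training data, and its behavior is less well understood. Rakhlin and Zhai [13] proved inconsistency of Laplace kernel interpolation in fixed dimension. Beaglehole et al. [2] and Haas et al. [6] treated wider classes of kernels. For the Gaussian kernel, Belkin et al. [3] bounded from below the norm needed to fit noisy labels. Medvedev et al. [11] derived inconsistency of Gaussian ridgeless regression for all bandwidths, under a universality ansatz.

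Mallinar et al. [10] divided overfitting into benign, tempered and catastrophic types. For classification, the worst of these has the risk of a random guess. The closest result to ours is by Barzilai et al. [1]. They proved risk bounds showing that a Nadaraya–Watson interpolator can be benign, be tempered, or keep a constant error under vanishing noise, depending on its exponent. Their last case, like our results, comes from the influence of distant samples.

The TWSVM of Jayadeva et al. [9] fits one function for each class. The function should vanish on its own class and stay away from zero on the other. Shao et al. [15] added a regularization term, and many further variants are surveyed in [19]. Xu et al. [20] placed most of them in one framework, with decision function $|f_2|-|f_1|$, and stated consistency theorems for it. Their first example is the original TWSVM, whose regularization term is zero. Their theorems require an unbounded regularization term, so they do not cover this example.

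We ask what this example converges to when the kernel is Gaussian. We use the formulation of [20], but none of its theorems. Let $\mu$ be the input distribution on an interval and let $\eta(x)=P(y=1\mid x)$. We show that $|f_1|$ and $|f_2|$ behave like $e^{mV_1}$ and $e^{mV_2}$ for sample size $m$. Here $V_1$ and $V_2$ are normalized logarithmic potentials of
$$\frac{2\eta}{1+\eta}\,\mu\qquad\text{and}\qquad\frac{2(1-\eta)}{2-\eta}\,\mu .$$
This gives the exact almost sure limit of the risk, with no ansatz and for a wide range of bandwidths. One fixed algorithm then shows every behavior from the Bayes risk $R_P$ to the largest possible risk $1-R_P$. We know of no earlier kernel method that has been shown to converge to the opposite of the Bayes rule.

The growth is a form of Runge's phenomenon, which Platte and Driscoll [12] analyzed by potential theory for Gaussian interpolation with equally spaced centers. In our problem the zeros are random, and some are chosen by the optimizer. For one of the two penalties we adapt the interpolation error formula and the interlacing argument of Yarotsky [21]. The matrix integral behind that formula had been applied to Gaussian interpolation by Bos and De Marchi [4].

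Section 2 collects the tools, and Section 3 defines the machine. Section 4 defines the limit classifier and outlines the argument. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $X=[-1,1]^d$ and $Y=\{-1,1\}$. The distribution $P$ on $X\times Y$ has marginal $\mu$ and conditional probability $\eta$. We assume that $\mu$ has no atoms and that both labels have positive probability.

The kernel is $k(x,x')=e^{-\tau|x-x'|^2/2}$, with bandwidth $\tau^{-1/2}$. By [18], its reproducing kernel Hilbert space (RKHS) $H$ consists of the functions
$$h(x)=e^{-\tau|x|^2/2}\sum_\alpha a_\alpha x^\alpha,\qquad \|h\|_H^2=\sum_\alpha \alpha!\,\tau^{-|\alpha|}a_\alpha^2<\infty. \tag{1}$$
If $f=h+b$ with $b\in\mathbb R$ has a real zero, then $|b|\le\|h\|_H$. By the Cauchy–Schwarz inequality, the entire function $\Phi_f(z)=e^{\tau z\cdot z/2}f(z)$ then satisfies
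$$|\Phi_f(z)|\le 2\|h\|_H\,e^{\tau|z|^2/2},\qquad z\in\mathbb C^d. \tag{2}$$

The logarithmic potential of a measure $\nu$ on $[-1,1]$ is
$$U^\nu(x)=\int\log|x-t|\,d\nu(t).$$
It is continuous if $\nu$ has a bounded density.

For $z,w\in\mathbb C^j$, put $\Delta(z)=\prod_{i<l}(z_l-z_i)$ and
$$I(z,w)=\int\exp\Big(\sum_{i,l}z_iw_l|\Xi_{il}|^2\Big)\,d\Xi,$$
where $d\Xi$ is the Haar probability measure on the $j\times j$ unitary matrices. The Harish-Chandra–Itzykson–Zuber formula [7, 8] states that
$$\det(e^{z_iw_l})_{i,l=1}^j=\frac{\Delta(z)\Delta(w)}{0!\,1!\cdots(j-1)!}\,I(z,w). \tag{3}$$

We also need a standard property of bounded holomorphic functions.

**Lemma 1** *Let $G$ be holomorphic with $|G|\le M$ on $\{z\in\mathbb C^d:\max_i|z_i|<4\}$, and let $\max_i|z_i^0|\le2$. Then, with $C_d$ depending only on $d$,*
$$\int_X\log\frac{M}{|G(x)|}\,dx\le C_d\log\frac{M}{|G(z^0)|}.$$

## 3 A framework for twin support vector machines without regularization

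The training set $S$ consists of the first $m$ terms of an i.i.d. sequence $(x_i,y_i)$ with law $P$. Let $A$ and $B$ be the sets of positive and negative inputs. Almost surely the inputs are distinct, and both sets are nonempty for large $m$. Over functions $f=h+b$, consider the problems
$$\begin{aligned}
&\min_{f_1}\ \tfrac12\sum_{x\in A}f_1(x)^2+\lambda_1\sum_{x\in B}(1+f_1(x))_++\tfrac{c_1}2N(f_1)^2,\\
&\min_{f_2}\ \tfrac12\sum_{x\in B}f_2(x)^2+\lambda_2\sum_{x\in A}(1-f_2(x))_++\tfrac{c_2}2N(f_2)^2,
\end{aligned}\tag{4}$$
where $\lambda_1,\lambda_2>0$ and $N(f)^2=\|h\|^2+\beta b^2$. We allow any $\beta\in[0,\infty]$, where $\beta=\infty$ means that $b=0$. The norm $\|h\|$ is one of the following two.

**Example 1** (*Coefficient norm*) Take $h=\sum_iu_ik(x_i,\cdot)$, and let $\|h\|$ be the Euclidean norm of $u$. For $c_1=c_2=0$, (4) is the TWSVM [9]. For $\beta=1$ and $c_1,c_2>0$, it is the twin bounded SVM [15]. The usual implementation of the TWSVM adds a small multiple of the identity to a singular matrix [19], which amounts to this penalty.

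**Example 2** (*RKHS norm*) Take $h\in H$ and $\|h\|=\|h\|_H$. With $\beta=\infty$, this is the form used in the general framework of [20].

The kernel matrix is invertible, so both losses can be made zero. For $c_1=c_2=0$, the solution sets of (4) are therefore
$$\mathcal F_1=\{f:\ f=0\text{ on }A,\ f\le-1\text{ on }B\},\qquad \mathcal F_2=\{f:\ f=0\text{ on }B,\ f\ge1\text{ on }A\}.$$
Let $f_{i,S}=h_{i,S}+b_{i,S}$ be the element of $\mathcal F_i$ with the smallest $N$. It is unique, because $N^2$ is strictly convex in $h$, and $h$ determines $b$. The *unregularized TWSVM* predicts $1$ where
$$f_S=|f_{2,S}|-|f_{1,S}|$$
is positive, and $-1$ elsewhere. It classifies every training point correctly.

This is the solution that a vanishing penalty selects. Indeed, a solution of (4) with $c_i>0$ has $N\le N(f_{i,S})$ and loss at most $c_iN(f_{i,S})^2/2$. These solutions lie in a fixed finite-dimensional space and stay bounded as $c_i\to0$. Every limit point belongs to $\mathcal F_i$ and has minimal $N$, so it equals $f_{i,S}$. The limit does not depend on $\lambda_i$, and it is the same for squared slack variables.

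## 4 The limit classifier

In this section $d=1$ and $\mu$ has a bounded density.

### 4.1 Definitions

**Definition 1** (*Risk*) The risk $R_P(f)$ is the probability that the label predicted from the sign of $f$ differs from $y$. Its infimum over measurable $f$ is the Bayes risk $R_P$. Its supremum is $1-R_P$, which is attained by reversing the Bayes rule.

**Definition 2** (*Twin potentials*) Let $X_+$ and $X_-$ be the supports of $\eta\mu$ and $(1-\eta)\mu$. Put
$$\nu_1=\frac{2\eta}{1+\eta}\,\mu,\qquad \nu_2=\frac{2(1-\eta)}{2-\eta}\,\mu,\qquad \omega_1=\min_{X_-}U^{\nu_1},\qquad \omega_2=\min_{X_+}U^{\nu_2}.$$
The twin potentials are $V_i=U^{\nu_i}-\omega_i$. The limit decision function is $W=V_2-V_1$.

The measure $\nu_1$ will be the limiting distribution of the zeros that the constraints force on $f_{1,S}$.

**Definition 3** (*Forced zeros*) A *gap* is an open interval between two consecutive points of $B$. It is *odd* if it contains an odd number of points of $A$. A *forced list* is a multiset consisting of $A$ and one further point from each odd gap. A *forced polynomial* is the monic polynomial whose zeros are a forced list.

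All forced lists have the same size $n$, and $|A|\le n\le m-1$.

### 4.2 Assertion

We assert that $m^{-1}\log|f_{i,S}|$ converges to $V_i$. By symmetry it is enough to consider $i=1$. The argument has four steps.

*Step 1:* Every function in $\mathcal F_1$ vanishes on a forced list, and the forced lists are distributed according to $\nu_1$.

*Step 2:* The size of a forced polynomial is given by $U^{\nu_1}$.

*Step 3:* The norm needed to produce $n$ prescribed zeros does not depend on their positions, up to a factor $e^{o(m)}$.

*Step 4:* Minimality then makes $f_{1,S}$ equal to $e^{-m\omega_1}$ times a forced polynomial, up to a subexponential factor.

## 5 Theoretical results

### 5.1 Convergence to the twin potentials

Let $d=1$, and let $\mu$ have a bounded density. The kernel parameter may depend on $m$, subject to
$$\inf_m\tau_m>0,\qquad \tau_m=o(m). \tag{5}$$
Thus the bandwidth may be fixed, or may shrink at any rate slower than $m^{-1/2}$.

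**Lemma 2** *Every $f\in\mathcal F_1$ vanishes, with multiplicity, on some forced list. Almost surely, for every choice of forced lists $Z_m$, the measures $m^{-1}\sum_{z\in Z_m}\delta_z$ converge weakly to $\nu_1$.*

**Lemma 3** *Almost surely, the inputs are at mutual distances at least $m^{-4}$ for large $m$, and the following statements hold.*

*(a) For every choice of forced polynomials, $m^{-1}\log|p_m|\to U^{\nu_1}$ in $L^1[-1,1]$. If $\xi_m\to\xi$ in $[-1,1]$, then $\limsup m^{-1}\log|p_m(\xi_m)|\le U^{\nu_1}(\xi)$.*

*(b) There are forced polynomials $p_m^0$ with $\liminf m^{-1}\log\min_B|p_m^0|\ge\omega_1$.*

These two lemmas give Steps 1 and 2. The next lemma is deterministic and gives Step 3.

**Lemma 4** *Assume (5) and fix $\theta>0$. Let the inputs be at mutual distances at least $m^{-4}$, and let $\theta m\le n\le m-1$. For each of the two norms there is a number $\Lambda>0$, depending only on the inputs, $n$ and $\tau$, with the following properties. Let $p$ be any monic polynomial of degree $n$ with all its zeros in $[-1,1]$.*

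*(a) If $f=h+b$ and $\Phi_f=pG$ with $G$ entire, then $\max_{|z|\le4}|G(z)|\le e^{o(m)}\|h\|/\Lambda$.*

*(b) There is an $h$ with $\Phi_h=pG$, $G\ge1$ on $[-1,1]$, and $\|h\|\le e^{o(m)}\Lambda$.*

*The terms $o(m)$ are uniform in the inputs, $n$, $p$ and $f$. For the RKHS norm, $\Lambda=(n!/\tau^n)^{1/2}$.*

Step 4 now gives the main result.

**Theorem 1** *Let $d=1$, let $\mu$ have a bounded density, and assume (5). For both norms and every $\beta$, almost surely,*
$$\int_{-1}^1\Big|\frac1m\log|f_{i,S}(x)|-V_i(x)\Big|\,dx\longrightarrow0,\qquad i=1,2.$$
*Consequently $\mu\{W\neq0,\ \operatorname{sign}f_S\ne\operatorname{sign}W\}\to0$. If $\mu\{W=0\}=0$, then $R_P(f_S)\to R_P(W)$ almost surely.*

The exceptional null set does not depend on $(\tau_m)$. Hence the bandwidth may be chosen from the data, provided that (5) holds.

**Remark 1** Dividing $|f_{i,S}|$ by $\|h_{i,S}\|_H$, so that distances to the two hyperplanes are compared, does not restore consistency in Example 2. The proof of Theorem 1 gives
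$$\log\|h_{1,S}\|_H=\tfrac12\log(n!/\tau^n)-m\omega_1+o(m).$$
Thus $\log\|h_{i,S}\|_H\sim\frac12\nu_i(X)\,m\log(m/\tau)$, which dominates all terms of order $m$. The normalized rule therefore tends to a constant classifier whenever $\nu_1(X)\ne\nu_2(X)$.

### 5.2 From the Bayes rule to its opposite

Theorem 1 reduces the limit of the risk to a calculation with potentials.

**Theorem 2** *Under the assumptions of Theorem 1, the following limits hold almost surely.*

*(a) Let the density of $\mu$ be a step function, and let $\eta$ be a constant different from $1/2$. Then $R_P(f_S)\to1-R_P$.*

*(b) Let $P$ be invariant under $(x,y)\mapsto(-x,-y)$, and let $\eta(x)\ge1/2$ for $x>0$. Then $R_P(f_S)\to R_P$.*

*(c) Let $\mu$ be uniform, and let $y$ be $\operatorname{sign}(x-a)$ flipped with probability $\rho\in(0,1/2)$, so that $R_P=\rho$. As $a$ runs through $[-1,0]$, the limit of $R_P(f_S)$ takes every value in $[\rho,1-\rho]$.*

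*(d) Let $\mu$ be uniform on $\{|x|\le\varepsilon\}\cup\{2\varepsilon\le|x|\le1\}$, with $y=-1$ on the first set and $y=1$ on the second. Then $R_P=0$, and the limit of $R_P(f_S)$ tends to $1$ as $\varepsilon\to0$.*

Part (b) is benign overfitting in dimension one, even with a fixed Gaussian kernel. Part (d) shows that the failure does not need label noise. On the same distributions, the ordinary hard-margin SVM with a fixed Gaussian kernel is consistent, because the classes are at positive distance [16].

**Example 3** Let $\mu$ be uniform and $\eta=0.99$. Then $V_1=\frac{198}{199}V$ and $V_2=\frac{2}{101}V$, where
$$V(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]. \tag{6}$$
The function $V$ is positive for $x\ne0$. The function of the majority class has more zeros, so it oscillates more strongly between them, and new points are assigned to the minority class. The training error is $0$, the Bayes risk is $0.01$, and the risk converges to $0.99$.

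### 5.3 Inconsistency in every dimension

The restriction of a Gaussian kernel to a line is Gaussian. Hence Theorems 1 and 2 apply to distributions on a segment in $\mathbb R^d$. For the RKHS norm, the failure also occurs for distributions with a density in $\mathbb R^d$, arbitrarily close to any given distribution with a bounded density.

**Theorem 3** *Let $d\ge1$, fix $\tau>0$, and use the RKHS norm with any $\beta$. There is a distribution $P_0$, with equally likely labels and an absolutely continuous marginal, that has the following property. Let $Q$ be any distribution whose marginal has a bounded density, let $0<\varepsilon\le1$, and put $P=(1-\varepsilon)Q+\varepsilon P_0$. Then*
$$\mu\{x:f_S(x)>0\}\longrightarrow0\quad\text{in probability.}$$
*In particular, if all labels of $Q$ are positive, then $R_P\le\varepsilon/2$ and $R_P(f_S)\to1-\varepsilon/2$ in probability.*

Exchanging the labels of $P_0$ makes the machine predict $1$ instead. The density of $P_0$ is unbounded near one point.

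## 6 Conclusion

We have identified the classifier to which the unregularized Gaussian TWSVM converges on an interval. It compares two logarithmic potentials, so its prediction at a point depends on the whole distribution. Its risk can be anything from $R_P$ to $1-R_P$, and the machine is not universally consistent in any dimension.

These results concern exact solutions in the limit $c_1,c_2\to0$. They do not address regularization parameters that vanish slowly with $m$. Theorem 1 does not determine the predictions on the tie set $\{W=0\}$. We have also not found the limit classifier for bounded densities in dimension $d\ge2$.

## Appendix: Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

Let $d=1$ and assume $G(z^0)\ne0$. By the Riesz decomposition [14],
$$\log(M/|G|)=v+\sum_ag(\cdot,a).$$
Here $v\ge0$ is harmonic, $g$ is the Green function of the disc of radius $4$, and $a$ runs over the zeros of $G$. It suffices to bound the integral of each term over $[-1,1]$ by a constant times its value at $z^0$.

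For $v$, and for $g(\cdot,a)$ with $|a|\ge3$, this is Harnack's inequality in the disc of radius $3$. For $|a|<3$, the integral is bounded above and $g(z^0,a)$ is bounded below by positive absolute constants. For $d>1$, apply the case $d=1$ to one coordinate after another. ∎

### A.2 Proof of Lemma 2

A function $f\in\mathcal F_1$ is analytic and is negative at both ends of each gap. It therefore has an even number of zeros in the gap, counted with multiplicity. This proves the first statement.

Fix $x$, and let $O_m$ be the number of odd gaps contained in $[-1,x]$. Inserting or deleting one labelled point changes $O_m$ by at most $2$. McDiarmid's inequality [5] and the Borel–Cantelli lemma give $(O_m-\mathbb EO_m)/m\to0$ almost surely. We claim that
$$\frac{\mathbb EO_m}{m}\longrightarrow\int_{-1}^x\frac{\eta(1-\eta)}{1+\eta}\,d\mu. \tag{7}$$

Suppose first that $\eta$ is a step function with values in $(0,1)$. Given the inputs in an interval of constancy, their labels, read from left to right, are i.i.d. A given point starts a gap with exactly $l$ positive points with probability $(1-\eta)^2\eta^l$, provided that $l+1$ points follow it in the interval. The sum over odd $l$ is $\eta(1-\eta)/(1+\eta)$. Only boundedly many gaps cross the endpoints of the intervals, so (7) follows.

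For general $\eta$, couple the labels with those of such a step function $\tilde\eta$. This changes $\mathbb EO_m/m$ by at most $4\|\eta-\tilde\eta\|_{L^1(\mu)}$. The integrand in (7) is Lipschitz in $\eta$, so (7) holds in general.

The number of points of a forced list in $[-1,x]$ differs from $|A\cap[-1,x]|+O_m$ by at most one. Moreover,
$$\eta+\frac{\eta(1-\eta)}{1+\eta}=\frac{2\eta}{1+\eta}.$$
Taking all rational $x\in[-1,1]$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\kappa$ bound the density of $\mu$, and let $\mu_m$ be the empirical measure of the inputs. The probability that two inputs are closer than $m^{-4}$ is at most $\kappa m^{-2}$, which is summable. By the Dvoretzky–Kiefer–Wolfowitz inequality [5], almost surely for large $m$ we also have $\mu_m(J)\le\kappa|J|+m^{-1/3}$ for all intervals $J$.

For $0<r<1$, write $m^{-1}\log|p_m|=F_m-D_m$, where
$$F_m(x)=\frac1m\sum_{z\in Z_m}\log\max(|x-z|,r),\qquad D_m(x)=\frac1m\sum_{z\in Z_m}\log^+\frac r{|x-z|}.$$
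By Lemma 2 and equicontinuity, $F_m$ converges uniformly on $[-1,1]$ to a function within $2\kappa r$ of $U^{\nu_1}$. Also $D_m\ge0$ and $\int D_m\,dx\le2r$. Letting $m\to\infty$ and then $r\to0$ proves (a).

For (b), choose the further point in each odd gap to be one of its points of $A$. For $x\in B$ and large $m$,
$$D_m(x)\le2\int_{m^{-4}}^r\mu_m([x-v,x+v])\,\frac{dv}v\le4\kappa r+8m^{-1/3}\log m.$$
Since $B\subset X_-$ almost surely, the same two limits prove (b). ∎

### A.4 Proof of Lemma 4

Put $s=\sqrt\tau$ and rescale the line by $s$. The kernel becomes $e^{-(x-x')^2/2}$, the inputs and zeros lie in $[-s,s]$, and the disc becomes $|z|\le4s$. Returning to the original scale divides $\Lambda$ by $s^n$. By (5), $s$ is bounded below, $s^2=o(m)$ and $s\sqrt m=o(m)$.

**The RKHS norm.** Take $\Lambda=\sqrt{n!}$. For large $m$ we have $\sqrt n\ge4s$. By (2), the maximum principle on $|z|\le\sqrt n$, and Stirling's formula,
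$$\max_{|z|\le4s}|G|\le\frac{2\|h\|_H\,e^{n/2}}{(\sqrt n-s)^n}\le\frac{e^{o(m)}\|h\|_H}{\sqrt{n!}}.$$
This is (a). For (b), take $G=1$. By (1) and the triangle inequality,
$$\|h\|_H\le\sum_{l=0}^n\binom nls^l\sqrt{(n-l)!}\le\sqrt{n!}\sum_{l\ge0}\frac{(s\sqrt n)^l}{l!}=\sqrt{n!}\,e^{s\sqrt n}.$$

**The coefficient norm.** We first establish an identity and an inequality.

*An error formula* (compare [21]). Let $z,w\in[-s,s]^j$, with the $w_l$ distinct. Let $\tilde p$ and $q$ be the monic polynomials with zeros $z$ and $w$. Put
$$\gamma(x,t)=\frac{I((x,z),(t,w))}{I(z,w)},\qquad r(x,t)=\frac{\tilde p(x)\,q(t)\,\gamma(x,t)}{j!}.$$
Suppose that the $z_i$ are distinct, and set $z_0=x$ and $w_0=t$. Then (3) gives
$$r=\frac{\det(e^{z_iw_l})_{i,l=0}^j}{\det(e^{z_iw_l})_{i,l=1}^j}.$$
Expanding the numerator along its first column, and along its first row, yields
$$\tilde p(\partial_t)\,[r-e^{xt}]=0,\qquad q(\partial_x)\,[r-e^{xt}]=0. \tag{8}$$
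By continuity, (8) also holds when some of the $z_i$ coincide.

For real $t$ and $|x|\le4s$, we claim that
$$|\gamma(x,t)|\le e^{5s|t|+6s^2},\qquad\text{and}\qquad\gamma(x,t)\ge e^{-5s|t|-6s^2}\ \text{ if }x\text{ is real}. \tag{9}$$
The matrix $(|\Xi_{il}|^2)$ is doubly stochastic. Replacing $(x,t)$ by $(0,0)$ therefore changes the exponent in $I((x,z),(t,w))$ by at most $|xt|+s|x|+s|t|\le5s|t|+4s^2$.

The lower $j\times j$ corner of $\Xi\operatorname{diag}(0,w)\Xi^*$ has a law invariant under unitary conjugation. Hence $I((0,z),(0,w))=\mathbb E\,I(z,w')$, where $w'$ is the spectrum of the corner. After sorting, both $w$ and $w'$ interlace $(0,w)$, so $\sum_l|w_l-w_l'|\le2s$. It follows that $|\log\gamma(0,0)|\le2s^2$, which proves (9).

*Discrete Chebyshev constants.* For $j\le m-1$, let
$$E_j=\min_T\ \max_{1\le i\le m}\ \prod_{w\in T}|x_i-w|,$$
where $T$ runs over the sets of $j$ inputs. We take $\Lambda=n!/E_n$. If $\delta\ge sm^{-4}$ is the smallest distance between inputs, then
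$$E_j\le(m/\delta)\,E_{j+1}\qquad(j\le m-2). \tag{10}$$
To see this, let $T$ attain $E_{j+1}$, let $q$ be its monic polynomial, and take an input $x\notin T$. Partial fractions give
$$1=\sum_{w\in T}\frac{q(x)}{(x-w)q'(w)}.$$
So some $w\in T$ has $|q'(w)|\le mE_{j+1}/\delta$. The polynomial $q(t)/(t-w)$ equals $q'(w)$ at $w$, and has modulus at most $E_{j+1}/\delta$ at the other inputs. This proves (10).

*Proof of (a).* We have $\Phi_f(x)=\int e^{xt}d\zeta(t)$, where
$$\zeta=\sum_iu_ie^{-x_i^2/2}\delta_{x_i}+b\,\mathcal N$$
and $\mathcal N$ is the standard normal law. Let $j$ be the even number in $\{n-2,n-1\}$. Let $\tilde p$ be a monic factor of $p$ of degree $j$, and let $q$ attain $E_j$.

By (8), $r(x,t)-e^{xt}$ is a linear combination of the functions $t^le^{z_it}$, with $l$ less than the multiplicity of $z_i$ in $\tilde p$. Their integrals against $\zeta$ are $\Phi_f^{(l)}(z_i)=0$. Hence $\Phi_f(x)=\int r(x,t)\,d\zeta(t)$, that is,
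$$j!\,\frac{\Phi_f(x)}{\tilde p(x)}=\sum_iu_ie^{-x_i^2/2}q(x_i)\gamma(x,x_i)+bJ(x),\qquad J(x)=\int q(t)\gamma(x,t)\,d\mathcal N(t). \tag{11}$$
For $|x|\le4s$, the sum in (11) has modulus at most $D=\sqrt m\,\|h\|E_je^{11s^2}$.

To bound $J$ from above, use $|q(t)|\le(|t|+s)^j$ and the inequality $v^j\le\sqrt{j!}\,a^{-j/2}e^{av^2/2}$ for $v\ge0$ and $0<a<1$. With (9), they give
$$|J(x)|\le\sqrt{j!}\,a^{-j/2}e^{C_a(1+s^2)}.$$
Since $a$ can be arbitrarily close to $1$, we get $|J(x)|\le\sqrt{j!}\,e^{o(m)}$ for $|x|\le4s$.

To bound $J$ from below, let $x\in[-s,s]$. The integrand is nonnegative for $|t|>s$, because $j$ is even. On $[\sqrt j,\sqrt j+1]$ we have $q\ge(\sqrt j-s)^j$. By (9) and Stirling's formula, this interval contributes at least $\sqrt{j!}\,e^{-o(m)}$. The interval $[-s,s]$ contributes at most $(2s)^je^{11s^2}\le\sqrt{j!}\,e^{-j}$ in modulus, for large $m$. Thus $J(x)\ge\sqrt{j!}\,e^{-o(m)}$.

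The left side of (11) vanishes at a zero of $p/\tilde p$. Therefore $|b|\le De^{o(m)}/\sqrt{j!}$, and (11) gives $|\Phi_f/\tilde p|\le De^{o(m)}/j!$ on the disc. On its boundary, $|p/\tilde p|\ge(3s)^{n-j}$, which is bounded below. The maximum principle, (10) and $n-j\le2$ now give
$$\max_{|z|\le4s}|G|\le e^{o(m)}\|h\|E_n/n!.$$

*Proof of (b).* Choose inputs $w_0,\dots,w_n$ that maximize $|\Delta(w_0,\dots,w_n)|$, and put $q_l(t)=\prod_{i\ne l}(t-w_i)$. By maximality,
$$|q_l(w_l)|=\max_i|q_l(x_i)|\ge E_n.$$
Form $r$ and $\gamma$ from $p$ and $q_l$, and write $r_l$ and $\gamma_l$ for their values at $t=w_l$. By (8), $r_l$ is a linear combination of $e^{w_0x},\dots,e^{w_nx}$ in which $e^{w_lx}$ has coefficient $1$.

Write $r_0=\sum_lv_le^{w_lx}$. Then $r_0-v_lr_l$ is a combination of $n$ distinct real exponentials with $n$ real zeros, counted with multiplicity. By Rolle's theorem it vanishes identically. Hence
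$$v_l=\frac{q_0(w_0)\gamma_0(0)}{q_l(w_l)\gamma_l(0)}.$$
Define $h$ by
$$\Phi_h=\frac{e^{11s^2}n!}{q_0(w_0)}\,r_0=p\,e^{11s^2}\gamma_0.$$
By (9), $G=e^{11s^2}\gamma_0\ge1$ on $[-s,s]$. Again by (9), the coefficient of $k(w_l,\cdot)$ in $h$ has modulus at most $e^{34s^2}n!/E_n$. So $\|h\|\le\sqrt m\,e^{34s^2}\Lambda$. ∎

### A.5 Proof of Theorem 1

Choose $\xi\in X_-$ with $U^{\nu_1}(\xi)=\omega_1$. We work on the almost sure event on which Lemmas 2 and 3 hold, $|A|/m\to P(y=1)$, and there are points $\xi_m\in B$ with $\xi_m\to\xi$. For large $m$, Lemma 4 applies with $n$ equal to the size of the forced lists.

The polynomial $p_m^0$ has an even number of zeros in each gap, so it has constant sign on $B$. Apply Lemma 4(b) to it, and multiply the resulting $h$ by $\pm e^{\tau/2}/\min_B|p_m^0|$. With the appropriate sign, the product belongs to $\mathcal F_1$. Minimality and Lemma 3(b) give
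$$\|h_{1,S}\|\le N(f_{1,S})\le\Lambda e^{-m\omega_1+o(m)}. \tag{12}$$

By Lemma 2, $f_{1,S}=e^{-\tau x^2/2}p_mG_m$ with a forced polynomial $p_m$ and an entire function $G_m$. Put $M=\max_{|z|\le4}|G_m|$. Lemma 4(a) and (12) give
$$M\le e^{-m\omega_1+o(m)}.$$
On the other hand, $|f_{1,S}(\xi_m)|\ge1$. By Lemma 3(a),
$$|G_m(\xi_m)|\ge\frac1{|p_m(\xi_m)|}\ge e^{-m\omega_1-o(m)}.$$
Therefore $\log M=-m\omega_1+o(m)$ and $\log(M/|G_m(\xi_m)|)=o(m)$. By Lemma 4(a), the bound (12) is thus attained up to a factor $e^{o(m)}$, as used in Remark 1.

Lemma 1 now shows that $m^{-1}\log|G_m|\to-\omega_1$ in $L^1[-1,1]$. Together with Lemma 3(a) and $\tau=o(m)$, this gives $m^{-1}\log|f_{1,S}|\to V_1$ in $L^1[-1,1]$. Exchanging the classes gives the statement for $f_{2,S}$.

Finally, $f_S$ has the sign of $m^{-1}(\log|f_{2,S}|-\log|f_{1,S}|)$ outside a finite set. This function converges to $W$ in $\mu$-measure, and the remaining claims follow. ∎

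### A.6 Proof of Theorem 2

We first exclude ties. Suppose that the density of $\nu_2-\nu_1$, extended by zero to $\mathbb R$, is a nonzero step function, with jumps $e_l\ne0$ at points $a_l$. Then
$$W'(x)=\sum_le_l\log|x-a_l|.$$
On each component of $\mathbb R\setminus\{a_l\}$, the function $W$ is analytic. It is not constant there, because $W'$ is unbounded at an endpoint. Hence $\{W=0\}$ is a null set. This applies in (a), (c) and (d), so in those cases the risk converges to $R_P(W)$.

(a) Put $\varphi(t)=2t/(1+t)$, which is strictly increasing. Here $X_+=X_-=\operatorname{supp}\mu$, so
$$W=\big(\varphi(1-\eta)-\varphi(\eta)\big)\Big(U^\mu-\min_{\operatorname{supp}\mu}U^\mu\Big).$$
The second factor is positive $\mu$-almost everywhere. The first has the sign of $1-2\eta$. Thus $W$ reverses the Bayes rule.

(b) If $\eta=1/2$ almost everywhere, every classifier has the Bayes risk. Otherwise $\nu=\nu_1-\nu_2=(\varphi(\eta)-\varphi(1-\eta))\mu$ is nonnegative and nonzero on $(0,1]$. By symmetry, $\nu$ is odd and $\omega_1=\omega_2$. Hence
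$$W(x)=\int_0^1\log\frac{|x+t|}{|x-t|}\,d\nu(t).$$
This has the sign of $x$, so it is a Bayes rule.

(c) For every $a$ we have $X_+=X_-=[-1,1]$. The densities of $\nu_1$ and $\nu_2$ depend continuously on $a$ in $L^2$. By the Cauchy–Schwarz inequality, $W$ depends continuously on $a$ in the uniform norm on $[-1,1]$. Its zero set is null, so $R_P(W)$ is continuous in $a$ by dominated convergence. It equals $1-\rho$ at $a=-1$ by (a), and $\rho$ at $a=0$ by (b).

(d) As $\varepsilon\to0$, the densities of $\nu_1$ and $\nu_2$ tend in $L^2$ to $1/2$ and $0$, and $X_-$ shrinks to $\{0\}$. Hence $W\to-V$ uniformly on $[-1,1]$, with $V$ as in (6). So $\mu\{W<0\}\to1$, while $P(y=1)\to1$. ∎

### A.7 Proof of Theorem 3

For $j\ge1$, let $L_j=4^j$ and $D_j=[-e^{-L_j},e^{-L_j}]^d$. To draw from $P_0$, first draw a uniform label. Then draw a level $j$, with probability $2^{-j}$ if the label is negative and $1/(j(j+1))$ if it is positive. Finally draw $x$ uniformly from $D_j$.

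For a sample point $t$, put $L(t)=L_j$ if it was drawn from $P_0$ at level $j$, and $L(t)=0$ if it was drawn from $Q$. Let $|\Pi|_1$ be the sum of the moduli of the coefficients of a polynomial $\Pi$. If $\Pi$ has degree $O(m)$, then (1) gives
$$\|e^{-\tau|x|^2/2}\Pi\|_H\le e^{O(m\log m)}|\Pi|_1. \tag{13}$$

*The second function is at most $e^{O(m^2)}$.* Given its source and level, an input $t$ has density at most $Ce^{dL(t)}$. By a union bound, with probability tending to one, all pairs of different inputs satisfy $|x-t|\ge m^{-3}e^{-L(t)}$.

Put $\Pi(x)=\prod_{t\in B}|x-t|^2$ and $\Sigma=\sum_{t\in B}L(t)$. Then $|\Pi|_1\le(4d)^m$, and on this event $\min_A\Pi\ge m^{-6m}e^{-2\Sigma}$. The function $e^{\tau(d-|x|^2)/2}\Pi(x)/\min_A\Pi$ belongs to $\mathcal F_2$. Minimality, (13) and (2) give
$$\log\sup_X|f_{2,S}|\le2\Sigma+O(m\log m). \tag{14}$$

For $K\ge1$, the probability that some negative point has a level with $2^j>Km$ is at most $2/K$. The expected contribution of the other levels to $\Sigma$ is at most
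$$m\sum_{2^j\le Km}2^j\le2Km^2.$$
Hence $\Sigma/m^2$ is bounded in probability.

*The first function has a much larger norm.* Write $\Phi=\Phi_{f_{1,S}}$ and $N_1=\|h_{1,S}\|_H$. By (2), $|\Phi|\le CN_1$ on the polydisc of radius $4$. Fix $K\ge1$ and an integer $l\ge1$, and choose $j$ with $m/(2K)<2^j\le m/K$. With probability at least $1-e^{-\varepsilon K/2}$, the cube $D_j$ contains a negative point.

The number of positive points of level $j$ tends to infinity in probability, and these points are uniform on $D_j$. After rescaling $D_j$ to $X$, they therefore become dense in $X$. The polynomials of degree less than $l$ form a finite-dimensional space. So, with probability tending to one, every such polynomial $T$ satisfies
$$\sup_{D_j}|T|\le2\max_{A\cap D_j}|T|.$$

Let $T$ be the Taylor polynomial of $\Phi$ at $0$ of degree $l-1$. Cauchy's estimates give $|\Phi-T|\le C_lN_1e^{-lL_j}$ on $D_j$. Since $\Phi=0$ on $A$, it follows that $|\Phi|\le3C_lN_1e^{-lL_j}$ on $D_j$. But $|\Phi|\ge1$ at the negative point, so
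$$\log N_1\ge\frac{l\,m^2}{4K^2}-\log(3C_l).$$
Choosing first $K$ and then $l$ large, we obtain
$$m^{-2}\log N_1\to\infty\quad\text{in probability.} \tag{15}$$

*The first function is close to its norm at most points.* Let $M$ be the maximum of $|\Phi|$ on the closed polydisc of radius $2$. Let $\Pi$ now be the tensor-product polynomial interpolant of $\Phi$ on the grid formed by the coordinates of the inputs. Its degree is less than $m$ in each variable.

The Newton form of $\Pi$ has $m^d$ terms. By Cauchy's formula, each divided difference has modulus at most $2^dM$. Each Newton basis polynomial has $|\cdot|_1\le2^{dm}$. Hence $|\Pi|_1\le e^{O(m)}M$.

The grid contains the inputs, so $e^{-\tau|x|^2/2}\Pi\in\mathcal F_1$. Minimality and (13) give $N_1\le e^{O(m\log m)}M$. Lemma 1, applied at a point where $M$ is attained, yields
$$\int_X\log\frac{CN_1}{|\Phi(x)|}\,dx=O(m\log m).$$
By Markov's inequality,
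$$\log|f_{1,S}|\ge\log N_1-m^2-O(1)$$
outside a set of Lebesgue measure $O(m^{-1}\log m)$. The $\mu$-measure of this set tends to zero, because $\mu$ is absolutely continuous. By (14) and (15), with probability tending to one, $|f_{1,S}|>|f_{2,S}|$ everywhere outside it. This proves the first statement.

It follows that $R_P(f_S)\to P(y=1)$ in probability. If all labels of $Q$ are positive, then $P(y=1)=1-\varepsilon/2$, and the constant prediction $1$ has risk $\varepsilon/2$. ∎
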